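\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\tth}{{\tt h}}
\newcommand{\sfd}{{\sf d}}
\newcommand{\bbA}{{\mathbb A}}
\newcommand{\bbI}{{\mathbb I}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\calx}{{\cal X}}
\newcommand{\caln}{{\cal N}}
\newcommand{\frF}{{\mathfrak F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{A short proof of the oracle inequality for\\ point processes with mixing covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\it Summary}\quad
Gyotoku, Muni Toke and Yoshida proved an oracle inequality for the prediction error of a point process whose intensity is driven by geometrically $\alpha$-mixing covariates. We deduce it from two one-sided exponential moment bounds. One is obtained by repeatedly halving the time interval, the other from the exponential martingale of a counting process. No concentration inequality is quoted. The argument also replaces the factor $(\log T)^2$ in the original bound by $\log T$, and an example shows that this last logarithm cannot be removed.

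\medskip
\noindent{\it Keywords and phrases}\quad
Point process, oracle inequality, strong mixing, lower tail, deep learning.

\section{Point process with mixing covariates}

On a stochastic basis $(\Omega,{\cal F},{\bf F},P)$ satisfying the usual conditions, let $N=(N^i)_{i\in\bbI}$ be a counting process with $\sfd_N=\#\bbI$ components, no two of which jump together. Its ${\bf F}$-intensity is $\lambda^*(X_t)$. Here the covariate process $X$ is predictable with values in a Borel set $\calx\subset\bbR^{\sfd_X}$, and $\lambda^*=(\lambda^*_i)_{i\in\bbI}:\calx\to\bbR_+^{\sfd_N}$ is bounded and measurable.

Fix a period $\tth>0$ and write $I_j=((j-1)\tth,j\tth)$. The pair $(X,N)$ is taken to be periodically stationary: the blocks $(X_t,N_t-N_s)_{s,t\in I_j}$, $j=1,2,\dots$, form a stationary sequence. It is observed on $[0,T]$, where $T=n\tth$ for a positive integer $n$, and a model is fitted from a family $\frF_T$, for instance a class of neural networks.

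In this setting, Gyotoku, Muni Toke and Yoshida \cite[Theorem 2.4]{GMY} bounded the prediction error by the optimization error, the approximation error and a term of order $n^{-1}(\log n)^2\log\caln_T+\delta$, where $\caln_T$ is the $\delta$-covering number of $\frF_T$. Their proof, the only one we know, follows the scheme of Schmidt-Hieber \cite{SH} and estimates the second moments of two normalized maxima. It combines the Bernstein inequality of Merlev\`ede, Peligrad and Rio \cite[Theorem 2]{MPR} with an $L^p$ covariance inequality, a truncation of the predictable quadratic variation, a Bennett-type inequality for martingales and the Burkholder--Davis--Gundy inequality. The purpose of this note is to prove the theorem without any of these tools.

The same Bernstein inequality is used by Ma and Safikhani \cite{MS} for neural network regression with $\alpha$-mixing data, and by Dedecker et al.\ \cite{DKMW} for maximal inequalities, which again contain $(\log n)^2$. Under stronger assumptions on the dependence, Kurisu, Fukami and Koike \cite{KFK} treat $\beta$-mixing time series, and Yara and Terada \cite{YT} treat independent replicates of a Poisson process with covariates.

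Our proof draws on two earlier ideas. The first is that a risk bound needs only one-sided estimates. Comparing the risk with twice the empirical risk is classical; see Gy\"orfi et al.\ \cite[Chapter 11]{GKKW}, and Liang, Rakhlin and Sridharan \cite{LRS} for the related offset processes. Mendelson \cite{Men} stressed that the lower tail of a nonnegative sum is the easier one. Closest to our decomposition is the work of Ziemann and Tu \cite{ZT} on least squares, which pairs a lower-tail bound with an offset martingale. Their lower-tail bound comes from Samson \cite{Sam} and involves coefficients of $\phi$-mixing type, which are not controlled here.

The second idea is the dyadic recursion on a Cantor-like set in \cite[Lemma 10]{MPR}. To reach a Bernstein inequality, that paper has to recover the deleted part of the sum, and does so by repeating the construction about $\log n$ times. Our observation is that this step disappears once the two ideas are combined. The summands are nonnegative, so the deleted part can be thrown away. Moreover, their mean takes the place of their variance, so no covariances have to be summed. What remains is the elementary Lemma \ref{lem:mix}, which we prove in full.

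Section \ref{sec:rate} gives the assumptions and the theorem. Section \ref{sec:dl} records the consequence for neural networks, and Section \ref{sec:ex} shows that one logarithm is necessary. The proof is in Section \ref{sec:proof}, which can be read directly after Section \ref{sec:rate}.

\section{A bound for the prediction error}\label{sec:rate}

A model is a pair $g=(a,b)$ of bounded measurable mappings $a:\calx\to\bbR^{\sfd_N}$ and $b:\calx\to\bbR$, and $g^*=(a^*,b^*)$ is the pair to be estimated. The contrast and the discrepancy of $g$ are
\begin{align*}
\Psi_T(g)&=-\int_0^Ta(X_t)\cdot dN_t+\int_0^Tb(X_t)\,dt,\\
U^g(x)&=-\lambda^*(x)\cdot\{a(x)-a^*(x)\}+\{b(x)-b^*(x)\}.
\end{align*}

\begin{example}\label{ex:lik}
If $a=(\log\lambda_i)_{i\in\bbI}$ and $b=\sum_i\lambda_i$ for a candidate intensity $\lambda$, then $\Psi_T$ is the negative log-likelihood. For the ratio and marked models, see \cite[Examples 2.2 and 2.3]{GMY}.
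\end{example}

We write $|\cdot|$ for the Euclidean norm, $\|f\|_\infty=\sup_{x\in\calx}|f(x)|$ and $\Lambda=\|\lambda^*\|_\infty$. Let $\bbA$ be a family of pairs with $g^*\in\bbA$ and $\frF_T\subset\bbA$. The following conditions are imposed, with constants $F>0$, $C_*\geq1$ and $\gamma>0$.
\begin{description}
\item[{[A1]}] $\|a\|_\infty\vee\|b\|_\infty\leq F$ for every $(a,b)\in\bbA$.
\item[{[A2]}] $|a(x)-a^*(x)|^2\leq C_*^2\,U^g(x)$ for every $g=(a,b)\in\bbA$ and $x\in\calx$.
\item[{[A3]}] $\bbA$ carries a distance $d$ with
\[
d\big((a,b),(a',b')\big)\geq2C_*\sfd_N(1+\Lambda)\big(\|a-a'\|_\infty+\|b-b'\|_\infty\big).
\]
\item[{[A4]}] For all integers $j,k\geq0$, all $A\in\sigma[X_t;\,t\leq j\tth]$ and all $B\in\sigma[X_t;\,t\geq(j+k)\tth]$,
\[
\big|P[A\cap B]-P[A]P[B]\big|\leq\gamma^{-1}e^{-\gamma k}.
\]
\end{description}
These are the assumptions of \cite{GMY}, except that [A2] retains only a part of the two-sided compatibility condition (2.1) of that paper.\footnote{The exponent in [A4] is misprinted there as $-\gamma h$. Our $n$ is denoted there by ${\tt T}$.}

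Let $\wh g_T$ be an estimator with values in $\frF_T$. Its prediction error and its optimization error are
\[
R_T=E\bigg[\tth^{-1}\int_0^\tth U^{\wh g_T}(\overline X_t)\,dt\bigg],\qquad
\Delta_T=T^{-1}E\Big[\Psi_T(\wh g_T)-\inf_{g\in\frF_T}\Psi_T(g)\Big],
\]
where $\overline X$ is a copy of $X$ independent of the data. For $\delta>0$, let $\caln_T=\caln_{T,\delta}$ be the least number of $\delta$-balls of $(\bbA,d)$ that cover $\frF_T$.

\begin{theorem}\label{thm:main}
Under {\rm[A1]--[A4]}, there is a constant $C$, depending only on $\gamma$, $\tth$, $\Lambda$ and $C_*$, such that
\begin{equation}\label{eq:main}
R_T\leq2\Delta_T+2\inf_{g\in\frF_T}\tth^{-1}E\big[\Psi_\tth(g)-\Psi_\tth(g^*)\big]
+C(1+F)\frac{\log n\,\log\caln_T}{n}+\frac32\delta
\end{equation}
whenever $n=T/\tth\geq2$ and $\caln_T\geq2$.
\end{theorem}

\begin{remark}
Since $1+F\leq2(1+F^2)$ and $\log n\leq2(\log n)^2$ for $n\geq2$, the last two terms of (\ref{eq:main}) add up to at most
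\[
C_0(1+F^2)\big[n^{-1}(\log n)^2\log\caln_T+\delta\big],\qquad C_0=4C\vee\tfrac32 .
\]
Thus Theorem \ref{thm:main} contains \cite[Theorem 2.4]{GMY}, with the same leading factors $2$. The restriction $n\geq\xi(\log n)^2\log\caln_T$ made there is not needed.
\end{remark}

\section{Consequence for deep learning}\label{sec:dl}

In \cite[Section 3]{GMY}, $\frF_T$ is a class of sparse ReLU networks of depth $L=L_T\geq1$, and the target is a composition of H\"older functions with associated rate $\phi_T\geq T^{-1}$. The networks enter the analysis only through the two estimates
\begin{equation}\label{eq:dl}
\inf_{g\in\frF_T}\tth^{-1}E\big[\Psi_\tth(g)-\Psi_\tth(g^*)\big]=O(\phi_T),\qquad
\log\caln_{T,1/T}=O\big(T\phi_TL(\log T)^2\big).
\end{equation}
They correspond to (3.2)--(3.4) of \cite{GMY}, which are based on \cite{SH}. We take them as hypotheses and apply Theorem \ref{thm:main} with $\delta=1/T$.

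\begin{corollary}
Suppose that {\rm[A1]--[A4]} hold with constants independent of $T$, that {\rm(\ref{eq:dl})} holds, and that $\caln_{T,1/T}\geq2$. Then
\[
R_T\leq2\Delta_T+O\big(\phi_TL(\log T)^3\big)\qquad(T\to\infty).
\]
\end{corollary}

The corresponding term in \cite[Theorem 3.1]{GMY} is $\phi_TL(\log T)^4$.

\section{A model with a rare covariate}\label{sec:ex}

Condition [A4] allows a rare state to persist for about $\log n$ periods. This forces the logarithm in (\ref{eq:main}).

Take $\tth=1$, $\sfd_N=1$, $\calx=\{0,1\}$ and $q=\lfloor\frac12\log n\rfloor$, with $n$ so large that $1\leq q\leq\sqrt n/3$. Let $\epsilon_0,\epsilon_1,\dots$ be independent ${\cal F}_0$-measurable Bernoulli variables with mean $1/n$, and set
\[
X_t=\max\{\epsilon_j;\ \lceil t\rceil\leq j<\lceil t\rceil+q\}.
\]
Let $N$ be an independent standard Poisson process, so that $\lambda^*=1$.

The events $A$ and $B$ in [A4] are functions of two groups of the $\epsilon_j$ with $(q-k)_+$ variables in common. For $k\geq q$ they are independent. For $k<q$, replacing the common variables by $0$ makes them independent, and alters them only on a set of probability at most $q/n$. Hence
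\[
\big|P[A\cap B]-P[A]P[B]\big|\leq3q/n\leq n^{-1/2}\leq e^{-k},
\]
and [A4] holds with $\gamma=1$.

Following Example \ref{ex:lik}, let $\bbA=\frF_T=\{g^*,g^\circ\}$ with $g^*=(0,1)$ and $g^\circ(x)=(\log(1+x),1+x)$. Then $U^{g^\circ}(x)=(1-\log2)x$. Conditions [A1] and [A2] hold with $F=2$ and $C_*=3$, and we define $d$ by equality in [A3]. Let $\wh g_T$ minimize $\Psi_T$, with ties resolved in favor of $g^\circ$. The first two terms on the right of (\ref{eq:main}) vanish, and $\caln_T=2$ for all small $\delta$. A tie occurs when $\epsilon_0=\dots=\epsilon_{n+q-1}=0$, so
\[
R_T\geq\Big(1-\frac1n\Big)^{n+q}(1-\log2)\Big\{1-\Big(1-\frac1n\Big)^q\Big\}
\sim\frac{1-\log2}{2e}\,\frac{\log n}{n}.
\]
Therefore $\log n$ cannot be replaced by $o(\log n)$ in Theorem \ref{thm:main}. The law of $X$ varies with $n$ here, so the conclusion concerns the uniform bound (\ref{eq:main}), not the rate for a single fixed process.

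\section{Two exponential estimates and proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{A decomposition}

Let $d\wt N_t=dN_t-\lambda^*(X_t)dt$. For $g=(a,b)\in\bbA$, put
\begin{gather*}
S(g)=\int_0^TU^g(X_t)\,dt,\qquad
M(g)=\int_0^T(a-a^*)(X_t)\cdot d\wt N_t,\\
D(g)=\Psi_T(g)-\Psi_T(g^*)=S(g)-M(g).
\end{gather*}
All integrals are pathwise. For nonrandom $g$ we have $E[M(g)]=0$. By periodic stationarity, the deterministic function $\rho(g)=T^{-1}E[S(g)]$ therefore satisfies
\begin{equation}\label{eq:rho}
\rho(g)=T^{-1}E[D(g)]=\tth^{-1}E\big[\Psi_\tth(g)-\Psi_\tth(g^*)\big],\qquad R_T=E[\rho(\wh g_T)].
\end{equation}
The proof rests on the identity
\begin{equation}\label{eq:split}
G(g):=T\rho(g)-2D(g)=\tfrac43\big\{\tfrac34T\rho(g)-S(g)\big\}+2\big\{M(g)-\tfrac13S(g)\big\}.
\end{equation}
We bound one exponential moment of each expression in braces.

\subsection{The lower tail of the additive functional}

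\begin{lemma}\label{lem:mix}
Let $H=2F(1+\Lambda)\tth$ and $\theta=\{128(1+\gamma^{-1}\log n)\}^{-1}$. For every $g\in\bbA$,
\[
E\Big[\exp\Big(\theta H^{-1}\big\{\tfrac34T\rho(g)-S(g)\big\}\Big)\Big]\leq e^{1/\gamma}.
\]
\end{lemma}

\begin{proof}
The variables $Y_j=H^{-1}\int_{I_j}U^g(X_t)dt$ form a stationary sequence, and they lie in $[0,1]$ by [A1] and [A2]. Let $\mu=E[Y_1]$ and, for integers $m\geq0$,
\[
\varphi(m)=E\big[e^{-\theta(Y_1+\dots+Y_m)}\big]\in[e^{-\theta m},1].
\]
The assertion is that $\varphi(n)\leq\exp(\gamma^{-1}-\frac34\theta n\mu)$.

\smallskip
{\it One halving.} Set $m'=\big\lfloor\frac12\{m-\gamma^{-1}(\theta m+\log n)\}_+\big\rfloor$. We claim that
\begin{equation}\label{eq:half}
\varphi(m)\leq\Big(1+\frac1{\gamma n}\Big)\varphi(m')^2 .
\end{equation}
This is trivial if $m'=0$. Otherwise $m-2m'\geq\gamma^{-1}(\theta m+\log n)$. As $Y_j\geq0$, we may discard the $m-2m'$ middle terms. This gives $\varphi(m)\leq E[VV']$, where $V$ and $V'$ are the products of $e^{-\theta Y_j}$ over the first $m'$ and the last $m'$ indices in $\{1,\dots,m\}$. Both lie in $[0,1]$ and have mean $\varphi(m')$. By [A4],\footnote{$Y_j$ is measurable with respect to ${\cal G}=\sigma[X_t;\,t\in I_j]$ up to null sets. Indeed, $Y_j-E[Y_j|{\cal G}]$ is orthogonal to each $U^g(X_t)$, $t\in I_j$, hence to $Y_j$ by Fubini's theorem, and so it vanishes.}
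\begin{align*}
E[VV']-\varphi(m')^2&=\int_0^1\!\!\int_0^1\big(P[V>u,V'>v]-P[V>u]P[V'>v]\big)\,du\,dv\\
&\leq\gamma^{-1}e^{-\gamma(m-2m')}\leq\frac{e^{-\theta m}}{\gamma n}\leq\frac{\varphi(m')^2}{\gamma n},
\end{align*}
which proves (\ref{eq:half}).

\smallskip
{\it Iteration.} Let $n_0=n$ and $n_{k+1}=(n_k)'$, so that $n_k\leq2^{-k}n$. Let $K$ be the least integer $K\geq0$ with $2^K\geq4\theta n$. Then $\theta n_K\leq\frac14$ and $2^K\leq1\vee8\theta n\leq n$. Since $e^{-x}\leq1-\frac78x$ on $[0,\frac14]$, we have $\varphi(n_K)\leq1-\frac78\theta\mu n_K$. Applying (\ref{eq:half}) $K$ times, we get
\begin{equation}\label{eq:iter}
\varphi(n)\leq\Big(1+\frac1{\gamma n}\Big)^{2^K-1}\varphi(n_K)^{2^K}
\leq\exp\big(\gamma^{-1}-\tfrac78\theta\mu\,2^Kn_K\big).
\end{equation}

\smallskip
{\it The number of discarded terms.} By definition, $n_k-2n_{k+1}\leq\gamma^{-1}(\theta n_k+\log n)+2$. Together with $2^kn_k\leq n$, $2^K-1\leq8\theta n$ and $K\leq2\log n$, this yields
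\begin{align*}
n-2^Kn_K=\sum_{k=0}^{K-1}2^k(n_k-2n_{k+1})
&\leq\gamma^{-1}K\theta n+8\theta n(\gamma^{-1}\log n+2)\\
&\leq16\theta n(1+\gamma^{-1}\log n)=n/8 .
\end{align*}
Thus $2^Kn_K\geq\frac78n$ in (\ref{eq:iter}), and $(\frac78)^2>\frac34$ gives the assertion.
\end{proof}

\subsection{The martingale term}

\begin{lemma}\label{lem:mart}
Let $\eta=(2F+3\Lambda C_*^2)^{-1}$. For every $g\in\bbA$,
\[
E\Big[\exp\Big(\eta\big\{M(g)-\tfrac13S(g)\big\}\Big)\Big]\leq1.
\]
\end{lemma}

\begin{proof}
Put $f^i_t=\eta(a_i-a^*_i)(X_t)$. This process is predictable, and $|f^i_t|\leq1$ by [A1]. Define
\[
Z_t=\exp\bigg(\sum_{i\in\bbI}\int_0^tf^i_s\,dN^i_s-\sum_{i\in\bbI}\int_0^t(e^{f^i_s}-1)\lambda^*_i(X_s)\,ds\bigg).
\]
As there are no common jumps, $dZ_t=Z_{t-}\sum_i(e^{f^i_t}-1)\,d\wt N^i_t$. So $Z$ is a positive local martingale (the usual exponential one, cf.\ Br\'emaud \cite[Chapter VI]{Bre}), and $E[Z_T]\leq1$ by Fatou's lemma. From $e^y-1-y\leq y^2$ for $|y|\leq1$ and from [A2],
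\[
\eta M(g)-\log Z_T=\sum_{i\in\bbI}\int_0^T(e^{f^i_t}-1-f^i_t)\lambda_i^*(X_t)\,dt
\leq\eta^2\Lambda C_*^2S(g)\leq\tfrac13\eta S(g).
\]
Hence the exponential in the statement is at most $Z_T$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

We may assume that $\caln_T<\infty$. Let $g_1,\dots,g_{\caln_T}\in\bbA$ be the centers of $\delta$-balls covering $\frF_T$. If $s>0$ and $E[e^{s\zeta_k}]\leq c$ for $k=1,\dots,\caln_T$, then Jensen's inequality gives
\[
E\big[\max_k\zeta_k\big]\leq s^{-1}\log\sum_kE[e^{s\zeta_k}]\leq s^{-1}\log(c\,\caln_T).
\]
Apply this to the two terms of (\ref{eq:split}). By Lemmas \ref{lem:mix} and \ref{lem:mart},
\begin{equation}\label{eq:max}
E\big[\max_kG(g_k)\big]\leq\frac{4H}{3\theta}\big(\gamma^{-1}+\log\caln_T\big)+\frac2\eta\log\caln_T .
\end{equation}

Next we pass from the centers to $\wh g_T$. By [A3], for all $g,g'\in\bbA$ with $d(g,g')\leq\delta$, we have the pathwise bound
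\[
|D(g)-D(g')|\leq W:=\frac{\delta}{2\sfd_N(1+\Lambda)}\Big(T+\sum_{i\in\bbI}N_T^i\Big),\qquad\text{where}\quad E[W]\leq\tfrac12T\delta.
\]
Taking expectations shows that also $T|\rho(g)-\rho(g')|\leq\frac12T\delta$. Hence $G(g)\leq\max_kG(g_k)+\frac12T\delta+2W$ simultaneously for all $g\in\frF_T$, and in particular for $\wh g_T$. In view of (\ref{eq:rho}),
\begin{equation}\label{eq:net}
TR_T-2E[D(\wh g_T)]=E[G(\wh g_T)]\leq E\big[\max_kG(g_k)\big]+\tfrac32T\delta .
\end{equation}

Finally, the definition of $\Delta_T$ gives $E[D(\wh g_T)]\leq T\Delta_T+T\rho(g)$ for each $g\in\frF_T$. Combine this with (\ref{eq:max}) and (\ref{eq:net}), divide by $T=n\tth$, and insert the values of $H$, $\theta$ and $\eta$:
\begin{align*}
R_T\leq{}&2\Delta_T+2\inf_{g\in\frF_T}\rho(g)+\frac32\delta\\
&+\frac{342F(1+\Lambda)(1+\gamma^{-1}\log n)(\gamma^{-1}+\log\caln_T)}{n}
+\frac{(4F+6\Lambda C_*^2)\log\caln_T}{n\tth}.
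\end{align*}
Since $\log n\geq\log2$ and $\log\caln_T\geq\log2$, this implies (\ref{eq:main}). \qed

\end{document}
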